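# LIMITS OF PARTITION-WEIGHTED MONTE CARLO ESTIMATION WITH CONVEX CELLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partition weighting reduces the variance of importance sampling by using the known probabilities of $k$ cells. We study how much it can achieve in $R^d$ when the draws are independent and the cells are disjoint convex sets. Suppose that the sampling density is smooth and strongly log-concave and that the density ratio is strongly log-convex. Then, for all $d$ and $k$, the relative variance per draw is at least $c/(d^{-1/2}+k^{4/(d+1)}-1)$, where $c$ depends only on the curvature bounds. Concentric spherical normal densities attain this order. For the marginal likelihood of a normal posterior, $k$ convex cells of known volume are asymptotically no better than one ellipsoid if and only if $\log k=o(\sqrt d)$. Under a curvature condition that gives the numerator density lighter tails, we prove an explicit exponential lower bound. Concentric spherical normal densities attain it within a factor $O(d^3)$ for every $k$.

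*Key words and phrases:* Convex partition, importance sampling, log-concave distribution, lower bound, marginal likelihood.

## 1. Introduction

Bayesian model comparison requires ratios $r=c_1/c_2$ of the normalizing constants of two densities $\pi_j=q_j/c_j$ on $R^d$. Let $h=q_1/q_2$, and let $\theta_1,\ldots,\theta_n$ be independent draws from $\pi_2$. Given disjoint cells $A_1,\ldots,A_k$ with known probabilities $p_l=\pi_1(A_l)$, Chen and Shao (2002) introduced the unbiased estimator

$$\hat r(a)=\frac1n\sum_{i=1}^n\sum_{l=1}^k a_l\,h(\theta_i)1\{\theta_i\in A_l\},\qquad \sum_{l=1}^k a_lp_l=1. \tag{1.1}$$

Write $P$ and $E$ for probability and expectation under $\pi_2$, and $E[X;A]$ for $E[X1_A]$. They showed that the best weights give

$$\frac{n\,\mathrm{Var}(\hat r)}{r^2}=\frac1{\sum_l g(A_l)}-1,\qquad g(A)=\frac{(E[h;A])^2}{E[h^2;A]}. \tag{1.2}$$

We set $g(A)=0$ when its denominator is zero or infinite. The calculation does not require the cells to cover the space.

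In their one-dimensional normal example, twenty intervals reduce the variance by a factor that can exceed $10^5$. In several dimensions they used cells bounded by contours of $h$, whose probabilities they estimated from a second sample. They suggested that 5 to 20 cells are adequate. We ask whether the success of intervals extends to their natural counterparts in $R^d$, the convex sets. These include boxes, ellipsoids, leaves of trees and Voronoi regions. Define

$$V_k=\inf\Big\{\frac1{\sum_l g(A_l)}-1:\ \text{at most $k$ disjoint convex Borel sets } A_l\Big\}. \tag{1.3}$$

This allows the cells and weights to be chosen with full knowledge of both densities, and it supplies the $p_l$ at no cost.

The definition also covers the flat numerator $q_1\equiv1$, for which we take $c_1=1$ and let $p_l$ be the volume of $A_l$. Then (1.1) estimates the reciprocal marginal likelihood. It is the partition weighted kernel estimator of Wang *et al.* (2018), a case of the method of Gelfand and Dey (1994). Wang *et al.* used spherical shells, which are not convex. Robert and Wraith (2009) used a convex hull, Metodiev *et al.* (2023) one ellipsoid, and Naderi *et al.* (2025) many disjoint ellipsoids. For a normal posterior, Metodiev *et al.* proved that the best ellipsoid bounded by a posterior contour has relative variance of order $\sqrt d$. We know of no earlier bounds on $V_k$ that track both $d$ and $k$.

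The closest results come from approximation theory. In fixed dimension, Davydov (2012) found the order $k^{-2/(d+1)}$ for piecewise constant approximation on convex partitions; see also Davydov *et al.* (2019). The constants there depend on $d$. De *et al.* (2023) proved that $\exp\{\Theta(\sqrt d)\}$ half-spaces are necessary and sufficient to approximate a ball of Gaussian measure $1/2$ to a small constant accuracy. They used dilations and the random polytopes of Nazarov (2003). We borrow both ideas, as well as Davydov's device of slicing cells by parallel hyperplanes. Our cells, however, may be curved or have any number of facets, and the ball itself is an admissible cell.

Our first result is that, for a smooth, strongly log-concave $\pi_2$ and a strongly log-convex $h$, $V_k$ is bounded below by a dimension-free multiple of

$$v(d,k)=\frac1{d^{-1/2}+k^{4/(d+1)}-1}. \tag{1.4}$$

This is proved in Section 2. Section 3 gives an explicit exponential bound when $\pi_1$ has the lighter tails. In Section 4 we construct cells for concentric spherical normal densities that attain the first bound up to a constant and the second up to a factor $O(d^3)$. There we also locate the threshold at $\log k\asymp\sqrt d$. Section 5 describes what remains open.

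## 2. A lower bound for log-convex ratios

Write $\pi_2=e^{-U}$ and $h=e^W$. Throughout, $U$ and $W$ are twice continuously differentiable on $R^d$. Put

$$\psi(u)=2e^u-e^{2u}=1-(1-e^u)^2 .$$

If $0<E[h^2;A]<\infty$, maximizing a quadratic in $e^{-s}$ gives $g(A)=\max_sE[\psi(W-s);A]$. Hence

$$V_k=\frac1{G_k}-1,\qquad G_k=\sup\sum_lE[\psi(W-s_l);A_l], \tag{2.1}$$

where the supremum is over the cells in (1.3) and all real levels $s_l$. When $W$ is convex we may replace $\psi$ in (2.1) by its positive part $\psi_+$, because $A_l\cap\{W\le s_l+\log2\}$ is again convex.

An invertible affine change of variable leaves $V_k$ unchanged. In this section we assume that, after such a change,

$$E\theta=0,\qquad I\preceq\nabla^2U\preceq\kappa I,\qquad \nabla^2W\succeq\alpha I,\quad\alpha>0. \tag{2.2}$$

For a flat numerator, $W-U$ is constant and we can take $\alpha=1$. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\alpha$ and may change from line to line.

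We begin with some standard facts.

LEMMA 2.1. *Under (2.2):*

(i) *$Ee^{y\cdot\theta}\le e^{|y|^2/2}$ and $Ee^{y\cdot\nabla U}\le e^{\kappa|y|^2/2}$ for all $y\in R^d$;*

(ii) *$E|\theta|^2\le d$, $\ E|\nabla U|^2\le\kappa d$ and $E(d-\theta\cdot\nabla U)^2\le2\kappa d$;*

(iii) *$\pi_2\le(\kappa/2\pi)^{d/2}$, and the conditional density of one coordinate given the others is at most $(\kappa/2\pi)^{1/2}$.*

PROOF. By Brascamp and Lieb (1976), a density whose negative logarithm has Hessian at least $I$ has covariance at most $I$. This applies to every exponential tilt of $\pi_2$ and gives the first bounds in (i) and (ii). For the second bound in (i), integrate

$$e^{-U(\theta-y)}\ge e^{-U(\theta)+y\cdot\nabla U(\theta)-\kappa|y|^2/2}.$$

Integration by parts gives $E|\nabla U|^2=E\Delta U$ and $E(d-\theta\cdot\nabla U)^2=d+E[\theta'(\nabla^2U)\theta]$, which completes (ii). For (iii), integrate $\pi_2(\theta)\ge\pi_2(\theta^*)e^{-\kappa|\theta-\theta^*|^2/2}$, where $\theta^*$ is the mode, and do the same along a line. □

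The next inequality is the main tool. It limits the mass that convex cells can place near contours of $W$, even when each cell chooses its own contour. Its proof contracts each cell toward a centroid. Gorodzha *et al.* (2026) use a contraction of this kind for piecewise affine approximation of a quadratic.

LEMMA 2.2. *Assume (2.2). Let $A_1,\ldots,A_k$ be disjoint and convex, let $t>0$, and suppose that each $B_l=A_l\cap\{|W-s_l|\le t\}$ has positive probability. Put $m_l=E(\theta\mid B_l)$. Then*

$$\frac{\alpha}{2t}\sum_lE[|\theta-m_l|^2;B_l]\le E\Big(d-\theta\cdot\nabla U+\max_l m_l\cdot\nabla U\Big)_+, \tag{2.3}$$

*and*

$$|m_l|^2\le2\log\{1/P(B_l)\}. \tag{2.4}$$

PROOF. Let $\chi_l=\min\{1,(s_l+t-W)_+/(2t)\}$. This function is Lipschitz with compact support. Its gradient is $-(2t)^{-1}1\{|W-s_l|\le t\}\nabla W$ almost everywhere.

The point $m_l$ lies in the closure of $A_l$, and the boundary of a convex set is null. So, for $0<\lambda\le1$,

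$$\lambda^d\int_{A_l}(\chi_l\pi_2)\big(m_l+\lambda(\theta-m_l)\big)\,d\theta\le\int_{A_l}\chi_l\pi_2\,d\theta .$$

Equality holds at $\lambda=1$, so the left derivative there is nonnegative. By dominated convergence, this means that

$$\frac1{2t}E[(\theta-m_l)\cdot\nabla W;B_l]\le E[\chi_l\{d-(\theta-m_l)\cdot\nabla U\};A_l].$$

Since $E[\theta-m_l;B_l]=0$, we may replace $\nabla W(\theta)$ on the left by $\nabla W(\theta)-\nabla W(m_l)$. The integrand is then at least $\alpha|\theta-m_l|^2$. Summing over $l$ and using $0\le\sum_l\chi_l1_{A_l}\le1$ proves (2.3).

Jensen's inequality and Lemma 2.1(i) give $P(B_l)e^{|m_l|^2}\le Ee^{m_l\cdot\theta}\le e^{|m_l|^2/2}$, which is (2.4). □

THEOREM 2.1. *Under (2.2) there is a constant $c=c(\kappa,\alpha)>0$ such that $V_k\ge c\,v(d,k)$ for all $d\ge1$ and $k\ge1$.*

PROOF. We use the fact that a ball of radius $R$ in $j$ dimensions has volume at most $(2\pi eR^2/j)^{j/2}$.

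*Step 1: a bound for $\log k\le d$.* Take any cells, levels and $t>0$, and put $L=\log(kd)$. Discard the cells with $P(B_l)<e^{-L}$. Their total contribution to $\sum_lP(B_l)$ is at most $1/d$.

Each remaining cell has $P(B_l)\ge e^{-2d}$ and $|m_l|^2\le2L$. By Lemma 2.1(iii), a ball of squared radius $d/(e^7\kappa)$ has probability at most $e^{-3d}\le P(B_l)/2$. Therefore

$$E[|\theta-m_l|^2;B_l]\ge c\,d\,P(B_l).$$

By Lemma 2.1 and the usual bound for a maximum of sub-Gaussian variables, the right side of (2.3) is at most

$$\sqrt{2\kappa d}+2\sqrt{\kappa L\log(k+1)}\le C(\sqrt d+\log k).$$

Restoring the discarded cells, we obtain

$$\sum_lP(A_l\cap\{|W-s_l|\le t\})\le\frac1d+Ct\,\frac{\sqrt d+\log k}{d}. \tag{2.5}$$

Now $\psi(u)\le\sum_{j\ge0}2e^{1-2j}1\{|u+2j|\le1\}$. Applying (2.5) with $t=1$ and levels $s_l-2j$ gives

$$G_k\le C(\sqrt d+\log k)/d. \tag{2.6}$$

*Step 2: a bound for every $k$.* Suppose that $1-G_k<\varepsilon\le1/16$. By (2.1), there are cells and levels with

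$$P\Big(\theta\notin\bigcup_lA_l\Big)+\sum_lE[(1-e^{W-s_l})^2;A_l]<\varepsilon .$$

Set $t=4\sqrt\varepsilon\le1$. Since $(1-e^u)^2\ge t^2/4$ for $|u|>t$, we have $P(\bigcup_lB_l)\ge3/4$.

Intersect every cell with $\{|\theta|\le2\sqrt d\}$, and drop those for which $B_l$ is then null. We now have $P(\bigcup_lB_l)\ge1/2$ and $|m_l|\le2\sqrt d$. Lemmas 2.1(ii) and 2.2 give

$$\sum_lE[|\theta-m_l|^2;B_l]\le8\sqrt\kappa\,td/\alpha .$$

We delete two further sets of points. First, remove from each $B_l$ the points with $|\theta-m_l|^2>R^2=64\sqrt\kappa\,td/\alpha$. By Markov's inequality this removes total probability at most $1/8$. Second, remove the points with $|\partial_1W|<\eta=\alpha/(16\sqrt\kappa)$. On each line parallel to the first axis they form an interval of length at most $2\eta/\alpha$. By Lemma 2.1(iii), they also have probability at most $1/8$.

On each such line $W$ has two monotone branches. So what is left of $B_l$ meets the line in a set of length at most $4t/\eta$. Its projection on the other coordinates lies in a ball of radius $R$. Hence

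$$\frac14\le k\Big(\frac\kappa{2\pi}\Big)^{d/2}\frac{4t}\eta\Big(\frac{2\pi eR^2}{d-1}\Big)^{(d-1)/2}\le k(Ct)^{(d+1)/2},$$

where the ball volume is read as 1 if $d=1$. Thus $\varepsilon\ge ck^{-4/(d+1)}$, and it follows that

$$V_k\ge1-G_k\ge ck^{-4/(d+1)}. \tag{2.7}$$

*Step 3: combining the bounds.* For any fixed $C_0\ge1$,

$$v(d,k)\asymp\frac d{\sqrt d+\log k}\quad(\log k\le C_0d),\qquad v(d,k)\asymp k^{-4/(d+1)}\quad(\log k\ge d). \tag{2.8}$$

So (2.7) proves the theorem when $\log k\ge d$. When $\log k\le d$, (2.7) gives $V_k\ge c$. Hence $V_k\ge c(1+V_k)=c/G_k$, and (2.6) completes the proof. □

*Remark 2.1.* For fixed $\kappa$ and $\alpha$, the relative variance remains at least of order $\sqrt d$ as long as $k\le e^{\sqrt d}$. Keeping it bounded as $d\to\infty$ requires exponentially many cells. If the cells and weights are chosen from an independent pilot sample, the theorem applies conditionally on that sample.

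## 3. A lower bound for light-tailed numerators

Importance sampling is usually considered safest when $\pi_1$ has lighter tails than $\pi_2$. The large values of $h$ then occur near the center of the distribution, and a convex cell cannot surround the center without containing it. The next theorem quantifies this obstruction.

THEOREM 3.1. *Suppose that $0\preceq\nabla^2U\preceq I$ and $\nabla^2(U-2W)\succeq\beta I$, where $\beta>1$. Put $K=\min\{k^{2/d},\beta\}$. Then, for all $d\ge1$ and $k\ge1$,*

$$1+V_k\ge\Big\{\frac{(\beta+K)^2}{4\beta K}\Big\}^{d/2}, \tag{3.1}$$

*and*

$$1+V_k\ge k^{-(\beta-1)/(\beta+1)}\Big\{\frac{(\beta+1)^2}{4\beta}\Big\}^{d/2}. \tag{3.2}$$

PROOF. Let $H=U-2W$, so that $h^2\pi_2=e^{-H}$. Fix $0<u<1$ and put $\lambda=(1+u)^{-1/2}$. For a nonempty cell $A_l$, let $m_l$ now denote the minimizer of $H$ on its closure.

For $\theta\in A_l$, the function $x\mapsto H(m_l+x(\theta-m_l))$ has a nonnegative derivative at 0. Its second derivative is at least $\beta|\theta-m_l|^2$. Therefore

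$$H(\theta)-H(m_l+\lambda(\theta-m_l))\ge Q_l(\theta):=\frac{\beta u}{2(1+u)}|\theta-m_l|^2.$$

Integrating $e^{-H}$ over the contracted cell gives $E[h^2;A_l]\ge\lambda^dE[h^2e^{Q_l};A_l]$. By the Cauchy–Schwarz inequality,

$$g(A_l)\le\lambda^{-d}E[e^{-Q_l};A_l].$$

Sum over $l$ and apply Hölder's inequality with exponents $1/u$ and $p=1/(1-u)$. Since the cells are disjoint,

$$\sum_lg(A_l)\le(1+u)^{d/2}\Big[k\Big\{\frac{2\pi(1+u)}\beta\Big\}^{d/2}\Big]^u\,\|\pi_2\|_p. \tag{3.3}$$

To bound $\|\pi_2\|_p$ we use Stam's inequality (see Dembo *et al.* (1991)). It states that a smooth density $f$ on $R^d$ with finite variance and finite Fisher information $\mathcal I=\int|\nabla f|^2/f$ has entropy at least $(d/2)\log(2\pi ed/\mathcal I)$.

For $f\propto\pi_2^p$, integration by parts gives $\mathcal I=p\int f\Delta U\le pd$. The entropy of $f$ equals $-p^2\,\partial_p\log\|\pi_2\|_p$. Hence

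$$\partial_p\log\|\pi_2\|_p\le-\frac d{2p^2}\log\frac{2\pi e}p,$$

with equality for the standard normal density. Integrating from $p=1$ shows that $\|\pi_2\|_p$ is at most its value for that density, which is $(2\pi)^{-ud/2}(1-u)^{(1-u)d/2}$. Thus (3.3) yields

$$G_k\le k^u\big\{(1+u)^{1+u}(1-u)^{1-u}\beta^{-u}\big\}^{d/2}.$$

If $K<\beta$, the choice $u=(\beta-K)/(\beta+K)$ gives (3.1). If $K=\beta$, (3.1) is trivial. The choice $u=(\beta-1)/(\beta+1)$ gives (3.2). □

## 4. Examples

In this section $\pi_2=N(0,I_d)$, and $\phi$ and $\Phi$ denote the standard normal density and distribution function.

We need one fact about spherical caps. Let $d\ge2$ and $\nu=(d-1)/2$. If $u$ is uniform on the unit sphere and $\theta\neq0$, then $1-(u\cdot\theta)^2/|\theta|^2$ has the $\mathrm{Beta}(\nu,1/2)$ distribution function

$$\Lambda(\rho)=\frac{\rho^\nu}{B(\nu,1/2)}\int_0^1x^{\nu-1}(1-\rho x)^{-1/2}dx .$$

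It follows that

$$\Lambda(\rho)/\rho^\nu\ \text{ is increasing on }(0,1],\qquad cd^{-1/2}\rho^\nu\le\Lambda(\rho)\le\rho^\nu . \tag{4.1}$$

### Example 1: *A wider or flat numerator*

Let $W=\alpha|\theta|^2/2$, with $\alpha>0$ fixed. For $\alpha<1$ this corresponds to $\pi_1=N(0,(1-\alpha)^{-1}I_d)$. The case $\alpha=1$ is the flat numerator, and by affine invariance it covers every nondegenerate normal posterior.

For $\tau>0$ define

$$\Gamma_-(\tau)=\phi(\tau)+\tau\int_{-\infty}^\tau e^{z/\tau-1}\phi(z)\,dz,\qquad\Gamma_+(\tau)=\phi(\tau)+\tau\Phi(\tau).$$

Both functions extend continuously to 0 with value $\phi(0)$. The inequalities $e^x\ge1+x$ and $\tau e^{z/\tau-1}>z_+$ for $z<\tau$ give

$$\Gamma_+(\tau)/e\le\Gamma_-(\tau)\le\Gamma_+(\tau),\qquad\Gamma_-(\tau)>\phi(0)\quad(\tau>0). \tag{4.2}$$

THEOREM 4.1. *In Example 1, let $d\to\infty$ with $\log k=o(d)$, and put $\tau=\sqrt{2/d}\,\log k$. Then*

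$$(1+o(1))\,\Gamma_-(\tau)\le\alpha\sqrt{d/8}\;G_k\le(1+o(1))\,\Gamma_+(\tau). \tag{4.3}$$

*In particular $V_1\sim\alpha\sqrt{\pi d}/2$, and a ball attains this asymptotically. For an arbitrary sequence $k=k(d)$,*

$$V_k/V_1\to1\quad\text{if and only if}\quad\log k=o(\sqrt d). \tag{4.4}$$

PROOF. Put $Z=(|\theta|^2-d)/\sqrt{2d}$, so that $W=\alpha d/2+\alpha\sqrt{d/2}\,Z$. The variable $Z$ has mean 0 and variance 1. By Stirling's formula, its density $f_d$ converges to $\phi$ locally uniformly. Note also that $\int\psi_+=2$.

*Upper bound.* Fix $t>0$. As in Step 1 of Theorem 2.1, put $L=\log(kd)$ and keep only the cells with $P(B_l)\ge e^{-L}$. Let $B$ be the union of these $B_l$. By (2.5), $P(B)=o(1)$. By (2.4) and the Cauchy–Schwarz inequality,

$$\sum_lE[|\theta-m_l|^2;B_l]=E[|\theta|^2;B]-\sum_lP(B_l)|m_l|^2\ge(d-2L)P(B)-\sqrt{2dP(B)} .$$

Also,

$$E\big(\max_lm_l\cdot\theta-2L\big)_+\le\sum_lEe^{m_l\cdot\theta-2L}\le1/d .$$

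So the right side of (2.3) is at most

$$E(d-|\theta|^2+2L)_++1/d=\sqrt{2d}\,\{\Gamma_+(\tau)+o(1)\}.$$

Here we used $\Gamma_+(\tau)=\int(\tau-z)_+\phi(z)dz$. The error is uniform in $\tau$, because $Z$ converges to the normal law in the $L^1$ Wasserstein distance. Since $\Gamma_+\ge\phi(0)$, we conclude that, uniformly over cells and levels,

$$\sum_lP(A_l\cap\{|W-s_l|\le t\})\le(1+o(1))\frac{2t}\alpha\sqrt{2/d}\;\Gamma_+(\tau).$$

Now bound $\psi_+$ by its supremum on each interval $[(2j-1)t,(2j+1)t]$ and apply this inequality to each interval. As $t\downarrow0$, the resulting upper Riemann sum tends to $\int\psi_+=2$. This proves the upper bound in (4.3).

*Lower bound.* By passing to subsequences, we may assume that $\tau\to\tau_*\in[0,\infty]$. If $\tau_*=0$, use the level $s=\alpha d/2$ and the single ball $\{W\le s+\log2\}$. Fatou's lemma gives

$$\liminf\sqrt{d/2}\;E\psi_+(\alpha\sqrt{d/2}\,Z)\ge2\phi(0)/\alpha,$$

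as required.

Suppose that $\tau_*>0$. Put $\delta=d^{-1/4}$ and define $w$ by $1-\Phi(w)=k^{-1+\delta}$. Then $w^2\sim2\log k$. Take independent $N(0,I_d)$ vectors $y_1,\ldots,y_k$, and form the disjoint convex cells

$$A_l=\{\theta:\ y_l\cdot\theta>w\sqrt d,\ \ y_j\cdot\theta\le w\sqrt d\ \text{ for all }j<l\}.$$

A point with $Z=z$ belongs to $A_l$ with probability $p(z)\{1-p(z)\}^{l-1}$, where

$$p(z)=1-\Phi\big(w(1+z\sqrt{2/d})^{-1/2}\big).$$

By Mills' ratio, uniformly for $z$ in compact sets,

$$(\log p)'(z)\sim w^2/\sqrt{2d}\sim\tau. \tag{4.5}$$

The function $x(z)=(1-z/\tau)/p(z)$ decreases from $\infty$ to 0 on $(-\sqrt{d/2},\tau)$. Define $z_l$ by $x(z_l)=l$, and let $s_l$ be the value of $W$ at $Z=z_l$. Averaging over the $y_j$ gives

$$G_k\ge\sum_{l=1}^kg_l=\int g_{\lceil x(z)\rceil}\,|x'(z)|\,1\{0<x(z)\le k\}\,dz, \tag{4.6}$$

where

$$g_l=\int f_d(\zeta)\,p(\zeta)\{1-p(\zeta)\}^{l-1}\,\psi_+\big(\alpha\sqrt{d/2}\,(\zeta-z_l)\big)\,d\zeta .$$

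Fix $z<\tau_*$. By (4.5), $\log x(z)=(1-\delta)\log k+O(\tau)$, while $\delta\log k/\tau\to\infty$. So $x(z)\to\infty$, and $x(z)\le k$ for large $d$.

Let $l=\lceil x(z)\rceil$. Then $0\le\log\{p(z)/p(z_l)\}\le\log\{l/x(z)\}\to0$, and (4.5) gives $z_l\to z$. For fixed $u$, put $\zeta=z_l+u\sqrt{2/d}$. Since $\tau=o(\sqrt d)$, we have $p(\zeta)/p(z)\to1$. Consequently $\{1-p(\zeta)\}^{l-1}\to e^{z/\tau_*-1}$, where $1/\infty=0$. Fatou's lemma in $u$ yields

$$\liminf\ \alpha\sqrt{d/8}\;g_l/p(z)\ge\phi(z)e^{z/\tau_*-1}.$$

By (4.5), we also have $p(z)|x'(z)|/\tau\to\tau_*^{-2}+1-z/\tau_*$. Fatou's lemma in (4.6) therefore gives

$$\liminf\frac{\alpha\sqrt{d/8}\,G_k}\tau\ge\int_{-\infty}^{\tau_*}\phi(z)e^{z/\tau_*-1}\Big(1+\frac1{\tau_*^2}-\frac z{\tau_*}\Big)dz=\lim\frac{\Gamma_-(\tau)}\tau .$$

The last equality holds because $\phi(z)e^{z/\tau-1}$ has derivative $(1/\tau-z)\phi(z)e^{z/\tau-1}$. This proves (4.3).

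The formula for $V_1$ and the "if" part of (4.4) are the case $\tau\to0$. For the converse, suppose that $\tau\ge\tau_0>0$ along a subsequence. Since $G_k$ is nondecreasing in $k$, (4.2) and (4.3) give $\liminf G_k/G_1\ge\Gamma_-(\tau_0)/\phi(0)>1$ along it. □

We next show that the order in Theorem 2.1 is attained throughout its range.

THEOREM 4.2. *In Example 1 there are positive constants $c$ and $C$, depending only on $\alpha$, such that*

$$c\,v(d,k)\le V_k\le C\,v(d,k)\qquad\text{for all }d\ge1,\ k\ge1 .$$

PROOF. Only the upper bound remains. Let $C_0$ be a large constant.

*The range $\log k\le C_0d$.* There are $\varepsilon_0>0$ and $d_0$ such that $\alpha\sqrt{d/8}\,G_k\ge\Gamma_-(\tau)/2$ whenever $d\ge d_0$ and $\log k\le\varepsilon_0d$. Otherwise some sequence would contradict (4.3). Since $\Gamma_-(\tau)\ge c(1+\tau)$, in this range

$$G_k\ge c(\sqrt d+\log k)/d .$$

With a smaller $c$, monotonicity in $k$ extends this bound to $\log k\le C_0d$. It extends to $d<d_0$ because $G_k\ge G_1>0$. Now use $V_k\le1/G_k$ and (2.8).

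*The range $\log k>C_0d$.* Here $N=k^{2/(d+1)}\ge e^{C_0}$ is large, so it suffices to prove $1-G_k\le C/N^2$ with $C$ independent of $C_0$.

Let $S=|\theta|^2/2$. We first quantize $S$ by a companding grid of a standard kind (see Graf and Luschgy (2000)). For an integer $J\ge1$, let

$$\mathcal S=\{d/2+\sqrt d\,j/(J-|j|):\ j\text{ an integer},\ |j|<J\}.$$

Put $Y=(S-d/2)/\sqrt d$. Rounding $JY/(1+|Y|)$ toward zero shows that $\mathrm{dist}(S,\mathcal S)\le\sqrt d\,(1+|Y|)^2/J$. The fourth moment of $Y$ is bounded uniformly in $d$, so

$$E\,\mathrm{dist}(S,\mathcal S)^2\le Cd/J^2. \tag{4.7}$$

Suppose that $d\ge2$. Take $J=\lceil\sqrt d\,N\rceil$ and $M=\lfloor k/(4J)\rfloor$. Since $k=N^{\nu+1}$, for large $C_0$ we have $M\ge N^\nu/(16\sqrt d)$. Define $\rho_0$ by $\Lambda(\rho_0)=1/M$. By (4.1),

$$\rho_0\le(Cd)^{1/\nu}/N\le C/N\le1/2 .$$

Choose independent uniform unit vectors $u_1,\ldots,u_M$, and put

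$$F(\theta)=\frac{\max_i(u_i\cdot\theta)^2}{2(1-\rho_0)}=S\,\frac{1-\rho}{1-\rho_0}.$$

For fixed $\theta\ne0$, the variable $\rho$ defined by this identity is the minimum of $M$ independent draws from $\Lambda$. So $\xi=M\Lambda(\rho)$ has density $(1-\xi/M)^{M-1}\le e^{1-\xi}$ on $[0,M]$. By (4.1), $\rho/\rho_0$ lies between 1 and $\xi^{1/\nu}$. Hence

$$|\rho-\rho_0|\le\rho_0\,|\log\xi|\,(1+\xi^2)/\nu .$$

Since $ES^2\le d^2$, the average of $E(S-F)^2$ over the $u_i$ is at most $Cd^2\rho_0^2/\nu^2\le C/N^2$. Fix vectors $u_i$, no two of them parallel, that meet this bound.

Up to a null set, $R^d$ splits into $2M$ convex cones according to which of the forms $\pm u_i\cdot\theta$ is largest. Let $T(\theta)$ be the point of $\mathcal S$ nearest to $F(\theta)$. Within each cone, every set $\{T=s\}$ is cut out by parallel hyperplanes. This gives at most $2M(2J-1)\le k$ convex cells. Assign the level $\alpha s$ to each cell on which $T=s$.

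We have $1-\psi_+(u)\le4u^2$ and $|S-T|\le2|S-F|+\mathrm{dist}(S,\mathcal S)$. Therefore

$$1-G_k\le4\alpha^2E(S-T)^2\le C/N^2 .$$

For $d=1$, use the two half-lines as the cones, with $F=S$ and $J=\lfloor k/4\rfloor$. □

*Remark 4.1.* Taking $F=S$ in the last step and omitting the cones shows that $k\ge C\sqrt d$ spherical shells give relative variance $O(d/k^2)$. Thus bounded relative variance is reached with $O(\sqrt d)$ shells, whereas it takes $\exp\{\Theta(d)\}$ convex cells.

### Example 2: *A narrower numerator*

Let $\pi_1=N(0,\sigma^2I_d)$ with $0<\sigma<1$. Theorem 3.1 applies with $\beta=2\sigma^{-2}-1$.

THEOREM 4.3. *In Example 2, let $K=\min\{k^{2/d},\beta\}$. There is a constant $C$, depending only on $\sigma$, such that for all $d\ge1$ and $k\ge1$,*

$$\Big\{\frac{(\beta+K)^2}{4\beta K}\Big\}^{d/2}\le1+V_k\le Cd^3\Big\{\frac{(\beta+K)^2}{4\beta K}\Big\}^{d/2}.$$

*For $k=1$, the ordinary sample mean attains the lower bound exactly.*

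PROOF. Constants in this proof depend only on $\sigma$. Scale $h$ so that

$$h\pi_2=(2\pi)^{-d/2}e^{-(1+\beta)|\theta|^2/4},\qquad h^2\pi_2=(2\pi)^{-d/2}e^{-\beta|\theta|^2/2}.$$

Then $g(R^d)=\{4\beta/(1+\beta)^2\}^{d/2}$, which proves the last assertion.

For the upper bound, put

$$\omega=\frac2{\beta+K},\qquad t=\sqrt{(K-1)\omega d},\qquad R=\sqrt{K\omega d},\qquad M=\lfloor K^{d/2}\rfloor\le k .$$

For a unit vector $u$, let $D(u)=\{|\theta|\le R,\ u\cdot\theta\ge t\}$. The numbers $\mu=E[h;D(u)]$ and $b=E[h^2;D(u)]$ do not depend on $u$. Take independent uniform unit vectors $u_1,\ldots,u_M$, and form the disjoint convex cells

$$A_l=D(u_l)\cap\{u_j\cdot\theta<t\ \text{ for all }j<l\}.$$

By (4.1), a fixed $\theta\neq0$ lies in $D(u_1)$ with probability $p\le K^{-(d-1)/2}$; for $d=1$ this is trivial. So $Mp\le\sqrt\beta$, and $\theta$ lies in $\bigcup_lA_l$ with probability

$$1-(1-p)^M\ge\frac{Mp}{1+Mp}\ge\frac{Mp}{1+\sqrt\beta}.$$

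Some choice of the $u_l$ therefore has $\sum_lE[h;A_l]\ge cM\mu$. Every choice has $\sum_lE[h^2;A_l]\le Mb$. The Cauchy–Schwarz inequality gives $G_k\ge cM\mu^2/b$.

The normal tail bound gives $b\le\beta^{-d/2}e^{-\beta t^2/2}$. The cap $D(u)$ contains a cone with base radius $\sqrt{\omega d}$ and height $R-t\ge\sqrt{\omega d}/(2\sqrt\beta)$. The volume of this cone is at least $c/d$ times that of the $d$-dimensional ball of radius $\sqrt{\omega d}$. By Stirling's formula,

$$\mu\ge cd^{-3/2}(e\omega)^{d/2}e^{-(1+\beta)R^2/4}.$$

Combining these bounds with $M\ge K^{d/2}/2$, we get

$$G_k\ge cd^{-3}\big\{K\beta\omega^2e^{2-(\beta+K)\omega}\big\}^{d/2}=cd^{-3}\Big\{\frac{4\beta K}{(\beta+K)^2}\Big\}^{d/2}.\qquad\square$$

*Remark 4.2.* By (3.2), $k$ convex cells reduce the second moment per draw by a factor of at most $k^{1-\sigma^2}$ in Example 2, in every dimension. For $d=100$ and $\sigma=1/2$, the ordinary sample mean has relative variance about $9\times10^{17}$ per draw. No twenty convex cells reduce this by a factor of 10. In contrast, the single nonconvex cell $\{|\theta|^2\ge d\}$ gives relative variance $O(\sqrt d)$, by the same calculation as for the ball in Theorem 4.1.

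## 5. Discussion

Under the curvature conditions of Sections 2 and 3, a small number of convex cells cannot keep the relative variance bounded in high dimension. This remains so when the cell probabilities and the optimal weights are known exactly. Remarks 4.1 and 4.2 show that convexity is the cause. They support the use of cells bounded by contours whenever the probabilities of those cells can be obtained.

The results concern the variance of (1.1) with independent draws. They do not cover multimodal posteriors, for which several convex cells can be much better than one.

Two questions remain open. First, when $\log k$ is at least of order $\sqrt d$ but is $o(d)$, Theorem 4.1 determines the leading constant only within a factor $e$. We expect $\Gamma_-$ to be the true profile but have not proved it. Second, our constructions use rotational symmetry. We do not know whether the order $v(d,k)$ is attained for every pair satisfying (2.2) with $\nabla^2W$ also bounded above.

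## References

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.*, **22**, 366–389.

Chen, M.-H. and Shao, Q.-M. (2002). Partition-weighted Monte Carlo estimation, *Ann. Inst. Statist. Math.*, **54**, 338–354.

Davydov, O. (2012). Approximation by piecewise constants on convex partitions, *J. Approx. Theory*, **164**, 346–352.

Davydov, O., Kozynenko, O. and Skorokhodov, D. (2019). Optimal approximation order of piecewise constants on convex partitions, arXiv:1904.09005.

De, A., Nadimpalli, S. and Servedio, R. A. (2023). Gaussian approximation of convex sets by intersections of halfspaces, arXiv:2311.08575.

Dembo, A., Cover, T. M. and Thomas, J. A. (1991). Information theoretic inequalities, *IEEE Trans. Inform. Theory*, **37**, 1501–1518.

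Gelfand, A. E. and Dey, D. K. (1994). Bayesian model choice: Asymptotics and exact calculations, *J. Roy. Statist. Soc. Ser. B*, **56**, 501–514.

Gorodzha, Y., Hoehner, S. and Kur, G. (2026). Approximating the Euclidean ball by polytopes: Surprising rates in high dimensions, arXiv:2610.34651.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*, Lecture Notes in Math., 1730, Springer, Berlin.

Metodiev, M., Perrot-Dockès, M., Ouadah, S., Irons, N. J. and Raftery, A. E. (2023). Easily computed marginal likelihoods from posterior simulation using the THAMES estimator, arXiv:2305.08952.

Naderi, D., Robert, C. P., Kamary, K. and Wraith, D. (2025). Approximating evidence via bounded harmonic means, arXiv:2510.20617.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $R^n$ with respect to a Gaussian measure, *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., 1807, 169–187, Springer, Berlin.

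Robert, C. P. and Wraith, D. (2009). Computational methods for Bayesian model choice, *AIP Conference Proceedings*, **1193**, 251–262.

Wang, Y.-B., Chen, M.-H., Kuo, L. and Lewis, P. O. (2018). A new Monte Carlo method for estimating marginal likelihoods, *Bayesian Anal.*, **13**, 311–333.
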